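# The Sharp Detection Boundary for Testing Spectral Similarity of Matched Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent networks are observed on the same $n$ nodes, and we ask whether their probability matrices have the same eigenvalues. We consider matrices of rank at most $r$ with entries at most $d/n$, where $r\to\infty$, $(r+\log n)\log n=o(d)$ and $d\le n^{1-\epsilon}$. No eigengap is assumed, and eigenvalues may lie below the noise level $\sqrt d$. For the parts of the spectra beyond $\pm\theta\sqrt d$, with $0<\theta<1$, we prove that the detection boundary in $\ell_q$, $1\le q\le2$, is asymptotically
$$\frac{\pi^2}{4}\,(1-\theta^2)\,\frac{r^{1/q}\sqrt d}{\log r}.$$
The minimax $\ell_1$ risk for estimating this part of the spectrum is asymptotically half of the $\ell_1$ boundary. For the whole spectrum we obtain the same orders, without identifying the constants. The optimal test uses $d$, $r$ and the numbers of closed trails in the two networks. The lower bound holds even when one probability matrix is known.

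## 1 Introduction

Let $A_1$ and $A_2$ be the adjacency matrices of two simple undirected networks on the nodes $1,\dots,n$. All edges are independent, and the pair $i<j$ is joined in network $k$ with probability $P_k(i,j)$. Bhadra, Chakraborty, Sengupta and Lahiri (2019) formulate the comparison of such networks as a test of $\tau(P_1)=\tau(P_2)$ for a chosen feature $\tau$. They treat equality and proportionality, and they list the graph spectrum among the features for which a method is still needed.

The spectrum is harder to compare than the matrix. Under the null hypothesis of equal spectra the eigenvectors may be unrelated, so $A_1-A_2$ need not be pure noise. Suppose the matrices have rank at most $r$ and entries at most $d/n$. Estimating each matrix and then taking eigenvalues guarantees an error of order $\sqrt d$ per eigenvalue. For a single eigenvalue this cannot be improved. In a two-block model with average degree $d$, an eigenvalue below the Kesten–Stigum threshold $\sqrt d$ cannot be detected consistently (Mossel et al., 2015; Banerjee, 2018).

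This paper determines how accurately *many* eigenvalues below that threshold can be compared. In the regime stated in the abstract, the resolution at height $\theta\sqrt d$, $0<\theta<1$, is
$$\frac{\pi^2}{4}\,(1-\theta^2)\,\frac{\sqrt d}{\log r}\tag{1}$$
per eigenvalue. Our test detects any difference beyond that height whose $\ell_2$ norm exceeds $\sqrt r$ times (1) by a fixed factor. Conversely, there are spectra in which nearly all $r$ eigenvalues can be moved by nearly (1) without any test noticing.

The constant has a geometric source. We show that $\operatorname{tr}f(P/\sqrt d)$ can be estimated with an error governed by the size of $f'$ near the unit disc and the real axis. The map $\operatorname{artanh}$ sends the disc to a strip of half-width $\pi/4$. A wave of frequency $\omega$ in the variable $\operatorname{artanh}(\lambda/\sqrt d)$ is therefore observed with noise of order $e^{\pi\omega/4}$, against a signal of order $r$. Half the wavelength at the cutoff $\omega=(4/\pi)\log r$, converted back to the scale of $\lambda$, is (1).

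Most earlier work on matched networks tests $P_1=P_2$ (Tang et al., 2017; Ghoshdastidar et al., 2020; Jin et al., 2024). Brahma et al. (2026) test equality of eigenspaces, which is complementary to our question. Ghoshdastidar et al. (2017) compare leading singular values at the scale $\sqrt d$. Finer results for eigenvalues, such as those of Bordenave et al. (2018) and Lunde and Sarkar (2023), concern eigenvalues above the noise level.

The closest results come from other models. Kong and Valiant (2017) estimate a covariance spectrum from cycle statistics, and Khetan and Oh (2019) use related statistics for partially observed matrices. Thépaut and Verzelen (2024) obtain logarithmic gains over plug-in estimation for the singular values of a matrix in Gaussian noise. Fanizza et al. (2026) prove lower bounds for the spectrum of a quantum state. These results concern orders of magnitude, and we know of no exact constant for spectrum estimation among them. The pairing of best approximation with moment matching, which we also use, gave an exact constant for a functional of normal means in Cai and Low (2011).

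Section 2 defines the problem and the test, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the supplementary sections.

## 2 Problem statement and methodology

Let $\mathcal P=\mathcal P(n,d,r)$ be the set of symmetric $n\times n$ matrices of rank at most $r$ with entries in $[0,d/n]$. The diagonal is not observed. Subject to these two bounds, the class contains blockmodels, their degree-corrected and popularity-adjusted versions, and random dot product graphs.

Write $\lambda(P)\in\mathbb R^n$ for the eigenvalues in decreasing order. For $\theta\ge0$ put $s_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$ and
$$\tau_\theta(P)=\sqrt d\,\Big(s_\theta\big(\lambda_j(P)/\sqrt d\big)\Big)_{j\le n}.$$
Thus $\tau_\theta$ records the part of the spectrum beyond $\pm\theta\sqrt d$, and $\tau_0=\lambda$. For $P_1,P_2\in\mathcal P$ we test
$$H_0:\lambda(P_1)=\lambda(P_2)\qquad\text{vs.}\qquad H_1:\|\tau_\theta(P_1)-\tau_\theta(P_2)\|_q\ge\Delta.\tag{2}$$

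### 2.1 Trail statistics

A closed trail of length $k$ is a sequence $(i_1,\dots,i_k)$ such that $\{i_1,i_2\},\dots,\{i_k,i_1\}$ are distinct edges. Let $N_k(A)$ be the number of these. For an entire function $f(z)=\sum_k f_kz^k$, define the finite sum
$$S_f(A)=\sum_{k\ge3}f_k\,d^{-k/2}N_k(A).$$
We use it to estimate $\operatorname{tr}f(P/\sqrt d)$.

Let $\epsilon$ be the sparsity exponent in Condition (C.1) below. Put $\Lambda=\log^2n$ and $J=\lceil6/\epsilon\rceil$, and let
$$\Omega_\delta=\{|z|\le1+\delta\}\cup\{|\operatorname{Im}z|\le\delta\}.$$
For $0<\delta\le1/10$, let $\mathcal F_\delta$ consist of the entire functions $f$ such that

- **(F1)** $|f'|\le r^{1-\delta}$ on $\Omega_\delta$;
- **(F2)** $|f'(z)|\le\Lambda$ when $|\operatorname{Im}z|\le1/\Lambda$;
- **(F3)** $|f(z)|\le(1+|z|^2)^{-1}e^{\Lambda(1+|\operatorname{Im}z|)}$ for all $z$;
- **(F4)** $f$ has a zero of order at least $J$ at the origin.

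Condition (F1) determines the constant in (1), and the others control remainder terms. The class grows as $\delta$ decreases.

### 2.2 Test of spectral equality

By Theorem 5.2 of Lei and Rinaldo (2015), there is an absolute constant $C_0$ such that $\|A-P\|\le C_0\sqrt d$ with probability at least $1-1/n$, whenever $P\in\mathcal P$ and $d\ge\log n$.

> **Algorithm 1.** *Input:* $A_1,A_2$ and $d,r,\epsilon,\delta$.
>
> 1. Form $T_{\rm trail}=\sup_{f\in\mathcal F_\delta}|S_f(A_1)-S_f(A_2)|$.
> 2. Form $T_{\max}=\|\lambda(A_1)-\lambda(A_2)\|_\infty$.
> 3. Reject $H_0$ if $T_{\rm trail}>r/\log^3r$ or $T_{\max}>2C_0\sqrt d$.

The second statistic serves only to catch a few very large differences.

## 3 Theoretical results

All limits are taken as $n\to\infty$. We use the following conditions.

**(C.1)** $r\to\infty$, $d\ge\log n$, and $\max(r,d)\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.

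**(C.2)** $(r+\log n)\log n=o(d)$.

Condition (C.2) is needed only for the lower bounds, where it keeps the constructed matrices inside $\mathcal P$. Define
$$\Delta_q=\frac{\pi^2}{4}\,\frac{r^{1/q}\sqrt d}{\log r}.$$

### 3.1 The detection boundary

**Theorem 3.1.** *Suppose that (C.1) holds and $1\le q\le2$. For every fixed $\delta\in(0,1/10]$, the type I error of Algorithm 1 tends to zero uniformly over $H_0$. Its power tends to one uniformly over $H_1$ in each of the following cases.*

*(a) $0<\theta<1$, $\gamma>0$, $\Delta=(1+\gamma)(1-\theta^2)\Delta_q$, and $\delta$ is sufficiently small in terms of $\theta$ and $\gamma$.*

*(b) $\theta=0$ and $\Delta=C\Delta_q$, where $C$ depends only on $\epsilon$.*

**Theorem 3.2.** *Suppose that (C.1) and (C.2) hold. Fix $0\le\theta<1$, $0<\gamma<1$ and $1\le q\le2$. For large $n$ there are two priors on $\mathcal P$, each supported on matrices with one fixed spectrum, such that*

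*(a) the two values of $\tau_\theta$ are at $\ell_q$ distance at least $(1-\gamma)(1-\theta^2)\Delta_q$;*

*(b) the total variation distance between the two resulting laws of $A$ tends to zero.*

*Consequently, for $\Delta=(1-\gamma)(1-\theta^2)\Delta_q$, the worst-case type I and type II errors of any test of (2) sum to at least $1-o(1)$. This remains true if the test is given $P_1$.*

For $0<\theta<1$ the two theorems identify the boundary as $(1-\theta^2)\Delta_q$. Algorithm 1 does not use the correspondence between nodes, so knowing that correspondence does not improve the boundary.

**Remark 3.1.** Theorem 3.1 allows $r>d$. Since $\|\lambda(P)\|_2\le d$, the plug-in guarantee of order $\sqrt{rd}$ is then uninformative. In contrast, $\Delta_2=o(d)$ as long as $r=o(d\log^2d)$.

**Remark 3.2.** Some sparsity is necessary for the logarithmic gain. Let every entry of $P_1$ equal $d/(2n)$. Obtain $P_2$ by filling an $r'\times(n-r')$ off-diagonal block, and its transpose, with independent uniform choices from $\{0,d/n\}$, where $r'=\lfloor(r-1)/2\rfloor$. After averaging over these choices, $A_2$ has the law of $A_1$. If $r\to\infty$ and $r=o(n)$, then with high probability $P_2$ has $r-O(1)$ eigenvalues of modulus at least $d/(3\sqrt n)$. This exceeds the order $\sqrt d/\log r$ once $d/n\gg1/\log^2r$.

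### 3.2 Estimation of the spectrum

**Theorem 3.3.** *Suppose that (C.1) and (C.2) hold, and that one network $A\sim P$ is observed. For $0<\theta<1$,*
$$\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E\|\hat\tau-\tau_\theta(P)\|_1=\Big(\frac{\pi^2}{8}(1-\theta^2)+o(1)\Big)\frac{r\sqrt d}{\log r}.$$
*For $\theta=0$ the right side is a lower bound, and a constant multiple of it, depending only on $\epsilon$, is an upper bound.*

## 4 Discussion

Under (C.1) and (C.2), eigenvalues below the Kesten–Stigum threshold can be compared to within the resolution (1), and in the worst case no more finely.

Three questions remain. The first is the constant for the whole spectrum. A simple graph has no closed trails of length one or two, and our treatment of eigenvalues very near zero loses a constant factor. The second is adaptation to unknown $d$ and $r$. The third is computation. Algorithm 1 establishes what is statistically possible, but we have not given an efficient way to evaluate $T_{\rm trail}$, and we report no numerical study.

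---

# Supplementary materials

Throughout, $n$ is large, $X=P/\sqrt d$ and $k_0=\lceil\log^3n\rceil$. Constants $C,c>0$ may depend on fixed parameters, but not on $n,d,r,P$ or the function under consideration.

For a vector $y=(y_e)$ indexed by pairs of distinct nodes, $[y]$ is the symmetric matrix with these entries and zero diagonal. For an entire function $Q(y)$, let $Q^\flat$ be the sum of those monomials of $Q$ in which no variable is repeated.

## S1 Accuracy of the trail statistics

The first lemma uses the Gaussian norm on entire functions of Bargmann (1961).

**Lemma S1.1.** *Let $\eta_e$ be independent, centered, and of variance at most $\sigma^2/n$. Let $G_e$ be independent circular complex Gaussians with $\mathbb E|G_e|^2=\sigma^2/n$.*

*(a) For every entire $Q$, $\mathbb E|Q^\flat(\eta)|^2\le\mathbb E|Q(G)|^2$.*

*(b) If the complex matrices $R_1,\dots,R_k$ satisfy $\|R_i\|\le a$ and $\|R_i\|_F\le b$, then*
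$$\mathbb E\big|\operatorname{tr}(R_1[G]\cdots R_k[G])\big|^2\le2k\,\{\sigma^2(b^2+2ka^2)/n\}^k.$$

**Proof.** Distinct monomials in $G$ are orthogonal. So are distinct multilinear monomials in $\eta$, and their second moments are no larger. This gives (a).

For (b), add independent diagonal entries of variance $2\sigma^2/n$ to $[G]$. By orthogonality this can only increase the left side. Now $\mathbb E\,G_{ij}\bar G_{i'j'}=(\sigma^2/n)(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})$.

The trace has $2k$ index positions. They are paired in one way by the factors $R_i$ and in another by the factors $G$, and the two pairings together form a single cycle. Wick's formula sums over the bijections from these positions to those of the conjugate trace that preserve the $G$-pairs. Pulling back the $R$-pairs of the conjugate trace gives a perfect matching $\mathfrak m$. The bijection is determined by $\mathfrak m$ and the preimage of one position, so each $\mathfrak m$ occurs at most $2k$ times.

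Suppose $\mathfrak m$ forms $l$ loops with the original $R$-pairs. Each loop contributes the trace of a product of at least two matrices, so the term is at most $(\sigma^2/n)^kb^{2l}a^{2k-2l}$ in modulus. Finally, $\sum_{\mathfrak m}x^{l(\mathfrak m)}=x(x+2)\cdots(x+2k-2)$, by induction on $k$. Take $x=b^2/a^2$. ∎

**Lemma S1.2.** *Under (C.1), for fixed $\delta$,*
$$\sup_{P\in\mathcal P}\mathbb E\sup_{f\in\mathcal F_\delta}|S_f(A)-\operatorname{tr}f(X)|\le Cr^{1-\delta}+rn^{-\epsilon/3}=o(r/\log^3r).$$

**Proof.** Let $F(y)=\operatorname{tr}f([y])$, so that $S_f(A)=F^\flat(A/\sqrt d)$. Write $A_e/\sqrt d=X_e+\xi_e$. The $\xi_e$ are independent and centered, with variance at most $1/n$.

*Step 1: random phases.* We remove repeated edges by averaging over complex weights, a device also used in subgraph counting (Kane et al., 2012). Fix $B>2$ with $\sigma:=(1-2/B)^{-1}<1+\delta$. Let $\zeta_e=Be^{i\vartheta_e}$, where the $\vartheta_e$ are independent with density $(1+2B^{-1}\cos\vartheta)/(2\pi)$. Put $w_e=(1+2B^{-1}\cos\vartheta_e)^{-1}\le\sigma$. Then
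$$\mathbb E\zeta_e=1,\qquad\mathbb E\zeta_e^j=0\ \ (j\ge2),\qquad\mathbb E\,w_e\zeta_e^j=\mathbb 1\{j=0\}\ \ (j\ge0).$$
Let $M=[(X_e\zeta_e)]$ and $\eta_e=w_e\xi_e$. Checking one monomial at a time gives
$$S_f(A)=\mathbb E_\zeta\sum_{I}\partial_IF(M)\prod_{e\in I}\eta_e,\tag{S1}$$
where $I$ ranges over all sets of pairs. The sum is the multilinear part of $y\mapsto\operatorname{tr}f(M+[y])$, evaluated at $\eta$. Given $\zeta$, Lemma S1.1 applies to $\eta$.

Put $V=M-X$. Its entries are at most $(B+1)\sqrt d/n$ in modulus, and those above the diagonal are independent and centered. Hence $\|V\|\le C\sqrt d$ always. Moreover, $\|V\|\le C\sqrt{d/n}$ outside an event of probability $Ce^{-n}$ (Vershynin, 2018, Section 4.4).

*Step 2: high degrees and the exceptional event.* By (F3) and the Paley–Wiener theorem, $f(z)=\int_{-\Lambda}^{\Lambda}\hat f(t)e^{itz}\,dt$ with $|\hat f|\le e^\Lambda$. Since $X$ is Hermitian, for $|t|\le\Lambda$,
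$$\mathbb E_G\big|\operatorname{tr}e^{it(M+2[G])}\big|^2\le n^2\,\mathbb E_G\,e^{2\Lambda(\|V\|+2\|[G]\|)}\le e^{2\Lambda\|V\|+C\Lambda}.$$
The homogeneous parts in $G$ are orthogonal, and the factor $2$ multiplies the part of degree $k$ by $2^k$. Apply Lemma S1.1(a) and integrate over $t$. The terms of (S1) with $|I|\ge k$ then have a supremum over $f$ whose expectation, given $\zeta$, is at most $2^{-k}e^{\Lambda\|V\|+C\Lambda}$.

Taking $k=0$, and using $|\operatorname{tr}f(X)|\le ne^\Lambda$ and $\Lambda\sqrt d=o(n)$, shows that the exceptional event contributes $o(1)$. Off that event, the terms with $|I|>k_0$ contribute $o(1)$. From now on $\|V\|\le C\sqrt{d/n}$.

*Step 3: degree zero.* Kahan (1975) proved that the eigenvalues of a Hermitian $X$ and of any $X+V$ can be paired within $\nu=(\log_2n+2.04)\|V\|$. By (F1), (F4) and the Schwarz lemma, $|f(z)|\le r|z|^J$ on the unit disc. Use this for the zero eigenvalues of $X$, and (F2) for the others:
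$$|\operatorname{tr}f(M)-\operatorname{tr}f(X)|\le r\Lambda\nu+nr\nu^J\le rn^{-\epsilon/3}+o(1).$$

*Step 4: degrees $1$ to $k_0$.* Let $\Gamma$ be the boundary of $\Omega_\delta\cap\{|\operatorname{Re}z|\le2\sqrt d\}$. It encloses the spectrum of $M$, because $\|X\|\le\sqrt d$. With $R=(z-M)^{-1}$, the part of $\operatorname{tr}f(M+[y])$ of degree $k\ge1$ is
$$\frac1{2\pi ik}\oint_\Gamma f'(z)\operatorname{tr}\{(R[y])^k\}\,dz.\tag{S2}$$
On $\Gamma$ we have $|z|\ge1+\delta$ and $\|R\|\le2/\delta$. Also
$$\|R\|_F^2\le(1+o(1))\Big(\frac n{|z|^2}+\sum_{j:\,x_j\ne0}|z-x_j|^{-2}\Big),$$
where the $x_j$ are the eigenvalues of $X$. Put $a(z)=\sigma^2(\|R\|_F^2+2k_0\|R\|^2)/n$. It follows that
$$\sup_\Gamma a\le\frac{\sigma^2}{(1+\delta)^2}+o(1)\le1-c,\qquad\oint_\Gamma a\,|dz|\le C\Big(1+\frac{r+k_0\sqrt d}n\Big)\le C.$$
In (S2), $f$ enters only through the factor $f'(z)$. By (F1) and Lemma S1.1, the expected supremum of the terms with $2\le k\le k_0$ is at most
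$$r^{1-\delta}\sum_{k\ge2}\oint_\Gamma a^{k/2}\,|dz|\le Cr^{1-\delta}.$$

For $k=1$, we may replace $R$ by $R-z^{-1}=MR/z$, since $\operatorname{tr}[y]=0$. This matrix has Frobenius norm at most $C\sqrt d/|z|$. The term therefore contributes at most $Cr^{1-\delta}\sqrt{d/n}\log n$. ∎

## S2 Approximation by functions in $\mathcal F_\delta$

Write $\operatorname{sinc}z=(\sin z)/z$. We first need a quantitative form of Runge's theorem.

**Lemma S2.1.** *Fix $\delta\le1/10$. Let $\varphi$ be holomorphic near $\Omega_{2\delta}$ and bounded by $n$ on $\Omega_{2\delta}$. There is an entire $\tilde\varphi$, depending linearly on $\varphi$, with $|\tilde\varphi-\varphi|\le n^{-3}$ on $\Omega_\delta$ and $|\tilde\varphi(z)|\le n^{C(1+|\operatorname{Im}z|)}$ everywhere.*

**Proof.** For each $w\in\partial\Omega_{2\delta}$ we construct an entire $p_w$ with
$$p_w(w)=1,\qquad|p_w|\le1/2\ \text{ on }\Omega_\delta,\qquad|p_w(z)|\le e^{C(1+|\operatorname{Im}z|)}.$$
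For $|w|$ large take $p_w(z)=e^{\pm iT(w-z)}\operatorname{sinc}(w-z)$, with the sign of $\operatorname{Im}w$. A large constant $T$ gives the bound $1/2$ on the strip. The decay of $\operatorname{sinc}$ then gives it on the disc.

For the remaining compact set of $w$, let $\mathcal A$ be the algebra of entire functions bounded by $Ce^{C|\operatorname{Im}z|}$ for some $C$. Let $\bar{\mathcal A}$ be its uniform closure on $\Omega_\delta$. If $\operatorname{Im}w>2$, then
$$(w-z)^{-1}=-i\int_0^\infty e^{it(w-z)}\,dt$$
belongs to $\bar{\mathcal A}$, and similarly if $\operatorname{Im}w<-2$. By the geometric series, membership passes from $w$ to every $w'$ with $|w-w'|<\operatorname{dist}(w,\Omega_\delta)$. It therefore holds for all $w\notin\Omega_\delta$.

Choose $a\in\mathcal A$ within $1/12$ of $(w-z)^{-1}$ on $\Omega_\delta$. By compactness, finitely many functions $a$ suffice. Set $p_w(z)=\sin(w-z)\{(w-z)^{-1}-a(z)\}$, and note that $|\sin(w-z)|\le6$ for $z\in\Omega_\delta$.

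Now let $l=\lceil5\log_2n\rceil$ and
$$\tilde\varphi(z)=\frac1{2\pi i}\int_{\partial\Omega_{2\delta}}\varphi(w)\operatorname{sinc}^2(w-z)\,\frac{1-p_w(z)^l}{w-z}\,dw.$$
The integrand is entire in $z$. The growth bound follows from that of $p_w$, with the maximum principle used near $z=w$. By Cauchy's formula, the error on $\Omega_\delta$ is at most $Cn2^{-l}$. ∎

Let $\mathcal G_1$ be the class of 1-Lipschitz functions on $\mathbb R$ that vanish on $[-\theta,\theta]$. Let $\mathcal G_2$ be the class of $g$ such that $g'$ is 1-Lipschitz, $|g'|\le2C_0$, and $g=g'=0$ on $[-\theta,\theta]$.

We use the Favard–Akhiezer–Krein theorem on the line (Akhiezer, 1956, Chapter V) in its convolution form. For $m\ge1$ and $\omega>0$ there is a kernel $k$ whose Fourier transform equals $(it)^{-m}$ for $|t|\ge\omega$, with $\|k\|_1=K_m\omega^{-m}$. Here $K_1=\pi/2$ and $K_2=\pi^2/8$. Hence, if $H^{(m)}$ is bounded, the function $h=H-H^{(m)}*k$ has Fourier support in $[-\omega,\omega]$, and
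$$\|H-h\|_\infty\le K_m\omega^{-m}\|H^{(m)}\|_\infty.\tag{S3}$$

**Lemma S2.2.** *Assume (C.1). Fix $0<\theta<1$ and $\gamma>0$, and put*
$$\kappa=(1+\gamma)\frac{\pi(1-\theta^2)}{4\log r}.$$
*For sufficiently small $\delta$ and $m=1,2$, there is a linear map $g\mapsto f_g$ taking $\mathcal G_m$ into $\mathcal F_\delta$, with $|f_g-g|\le K_m\kappa^m$ on $[-\sqrt d,\sqrt d]$. For $\theta=0$ the same holds for every $\delta\le1/10$, with $\kappa=C/\log r$ and $C$ depending only on $\epsilon$.*

**Proof.** *Step 1: change of variable.* Let $\phi$ map the interior of $\Omega_{3\delta}$ conformally onto $\{|\operatorname{Im}u|<\pi/4\}$, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ restricts to an increasing bijection of $\mathbb R$. Koebe's quarter theorem, applied to $\phi^{-1}$, gives
$$\phi'(x)\ge\frac{\pi}{16\operatorname{dist}(x,\partial\Omega_{3\delta})}\ge\frac{\pi}{16\{(1-|x|)_++6\delta\}},\qquad x\in\mathbb R.$$
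As $\delta\downarrow0$, Carathéodory's kernel theorem gives $\phi\to\operatorname{artanh}$ locally uniformly in the unit disc. Use the Koebe bound for $|x|$ near or above $1$, and this convergence elsewhere. For small $\delta$ we obtain
$$1/\phi'(x)\le(1+\gamma/2)(1-\theta^2)\qquad\text{for all }|x|\ge\theta.\tag{S4}$$
Since $\operatorname{Im}\phi$ is bounded, each derivative of $\phi$ is bounded on $\Omega_{2\delta}$. Thus $\psi=\phi^{-1}$ has three bounded derivatives on $\mathbb R$.

*Step 2: band-limited approximation.* Let $\omega=(4/\pi)(1-3\delta)\log r$ and $H=g\circ\psi$. For $m=1$ apply (S3) directly. For $m=2$,
$$H''=(g''\circ\psi)\,\psi'^2+(g'\circ\psi)\,\psi''.$$
The second summand is Lipschitz. Split $H$ accordingly, and apply (S3) with orders two and three. In both cases (S4) yields $h$ of exponential type $\omega$ with
$$\|H-h\|_\infty\le K_m\{(1+\gamma/2)(1-\theta^2)/\omega\}^m+C\omega^{-3}.\tag{S5}$$

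Let $v$ be a Schwartz function whose Fourier transform is one near $[-1,1]$, and put $v_\omega(u)=\omega v(\omega u)$. Then $h'=H'*v_\omega+(h-H)*v_\omega'$ is bounded by $C$ on $\mathbb R$. Hence $|h'(u)|\le Ce^{\omega|\operatorname{Im}u|}$. The function $f_0=h\circ\phi$ therefore satisfies $|f_0'|\le Cr^{1-3\delta}$ on $\Omega_{2\delta}$, and $|f_0'(z)|\le C$ for $|\operatorname{Im}z|\le1/\Lambda$.

*Step 3: membership in $\mathcal F_\delta$.* Apply Lemma S2.1 to $f_0'$, and let $f_1$ be the primitive of the result with $f_1(0)=f_0(0)$. Put
$$f_g=f_1\chi,\qquad\chi(z)=\{1-\operatorname{sinc}^4(c_1\omega z)\}^J\operatorname{sinc}^4(z/n^2),\qquad c_1=\frac{\delta}{11J}.$$
On $\Omega_\delta$,
$$|\chi|+(1+|z|)|\chi'|\le C\omega\, e^{4Jc_1\omega|\operatorname{Im}z|}\le C\omega r^{\delta}.$$
Bound $f_1$ by integrating $f_1'$ from the origin. This gives $|f_g'|\le C\omega r^{1-2\delta}$ on $\Omega_\delta$, and $|f_g'|\le C\omega$ when $|\operatorname{Im}z|\le1/\Lambda$. So (F1) and (F2) hold. Lemma S2.1 and the last factor of $\chi$ give (F3), and the first factor gives (F4).

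On $[-\sqrt d,\sqrt d]$ we have $0\le\chi\le1$, so $|f_g-g|\le|f_1-g|+|g|(1-\chi)$. Also $|g(x)|\le|x|^m\mathbb 1\{|x|>\theta\}$ and
$$1-\chi(x)\le J\min\{1,(c_1\omega|x|)^{-4}\}+x^2/n^4.$$
Thus $|g|(1-\chi)=O(\omega^{-4})$ when $\theta>0$. Together with (S5), this proves the claim for small $\delta$.

For $\theta=0$, take $\delta=1/10$ and replace (S4) by $1/\phi'\le C$. Now $|g|(1-\chi)=O(\omega^{-m})$. Smaller $\delta$ are covered because $\mathcal F_\delta$ grows as $\delta$ decreases. Every step was linear in $g$. ∎

## S3 Proof of Theorem 3.1

By Lemma S1.2 and the choice of $C_0$, the following event has probability $1-o(1)$, uniformly over $P_1,P_2\in\mathcal P$: for $k=1,2$,
$$\sup_{f\in\mathcal F_\delta}|S_f(A_k)-\operatorname{tr}f(X_k)|\le\frac r{2\log^3r},\qquad\|A_k-P_k\|\le C_0\sqrt d.$$
Under $H_0$ the test accepts on this event, with Weyl's inequality controlling $T_{\max}$.

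Conversely, suppose that the event holds and the test accepts. Then $\|\lambda(X_1)-\lambda(X_2)\|_\infty\le4C_0$. Apply Lemma S2.2 with $\gamma/2$ in place of $\gamma$. Each $X_k$ has at most $r$ nonzero eigenvalues, and $f_g(0)=g(0)=0$. Hence
$$|\operatorname{tr}g(X_1)-\operatorname{tr}g(X_2)|\le(2+o(1))\,rK_m\kappa^m,\qquad g\in\mathcal G_m.\tag{S6}$$

Let $a=\tau_\theta(P_1)/\sqrt d$ and $b=\tau_\theta(P_2)/\sqrt d$. Both are decreasing sequences. By Kantorovich duality, $\|a-b\|_1=\sum_j\{h(a_j)-h(b_j)\}$ for some 1-Lipschitz $h$ with $h(0)=0$. As $h\circ s_\theta\in\mathcal G_1$, (S6) gives
$$\|a-b\|_1\le(1+o(1))\,r\pi\kappa.$$

For $\ell_2$ we use the one-dimensional case of an inequality between the Wasserstein and Zolotarev distances (Bołbotowski and Bouchitté, 2025), and include its proof. Put $c_j=(a_j+b_j)/2$ and $v_j=(a_j-b_j)/2$. Monotonicity gives $|v_i-v_j|\le|c_i-c_j|$. So there is a 1-Lipschitz function $v$ with $v(c_j)=v_j$ and $|v|\le2C_0$. It vanishes at zero, because $a_{r+1}=b_{r+1}=0$. For $h(x)=\int_0^xv$,
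$$h(a_j)-h(b_j)\ge\int_{-|v_j|}^{|v_j|}(|v_j|-|t|)\,dt=\frac{(a_j-b_j)^2}4.$$
As $h\circ s_\theta\in\mathcal G_2$, (S6) gives
$$\|a-b\|_2^2\le(1+o(1))\,r\pi^2\kappa^2.$$

Hölder's inequality now yields $\|a-b\|_q\le(1+o(1))r^{1/q}\pi\kappa$ for $1\le q\le2$. This contradicts $H_1$ in both (a) and (b). ∎

## S4 Proof of Theorem 3.2

We show that, for Gaussian eigenvectors, the law of the graph changes only as fast as the power sums of the eigenvalues. We then build a long path of spectra whose power sums are almost constant. Finally we pass to orthonormal eigenvectors, so that the spectra are exact.

Fix a small $\beta\in(0,1/4)$ with $b:=1-2\beta>\theta$. Put $\sigma=(1-3\beta)^{-1/2}$, so that $\sigma b<1$, and fix $b<b_1<b_2<1/\sigma$. Write $\rho=d/n$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

For symmetric $Y$ with $Y\mathbf 1=0$, let
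$$P(Y)=(1-\beta)\rho\,\mathbf 1\mathbf 1^\top+\sqrt d\,Y.$$
Call $Y$ *regular* if every entry of $\sqrt d\,Y$ has modulus at most $\beta\rho/2$. Fix a smooth 1-Lipschitz map into $[-\beta\rho,\beta\rho]$ that is the identity on $[-\beta\rho/2,\beta\rho/2]$. Let $Q[Y]$ be the law of the graph generated by $P(Y)$ after this map is applied to each entry of $\sqrt d\,Y$. Its edge probabilities always satisfy $p_e(1-p_e)\ge\rho/\sigma^2$.

For $x\in\mathbb R^\ell$ with $\ell\le r-1$, define
$$\mathsf G(x)=\mathbb E\,Q\Big[\frac1n\sum_jx_ju_ju_j^\top\Big],\qquad\mathsf H(x)=\mathbb E\,Q\Big[\sum_jx_jo_jo_j^\top\Big].$$
Here the $u_j$ are independent $N(0,\Pi)$ vectors, and $(o_j)$ is a uniform orthonormal frame in $\mathbf 1^\perp$.

If $\|x\|_\infty\le1$ and $|\sum_jx_j|\le2$, then for both random matrices $Y$ above,
$$\mathbb P\big(\max_{i,i'}|\sqrt d\,Y_{ii'}|>\beta\rho/4\big)\ \text{ is negligible.}\tag{S7}$$
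In the Gaussian case, Bernstein's inequality bounds the probability by $Cn^2e^{-c\min(d/r,\sqrt d)}$, and (C.2) applies. In the orthonormal case, polarization reduces the claim to variables $\sum_jx_jg_j^2/|g|^2$ with $g\sim N(0,I_{n-1})$, and the same bound follows.

### S4.1 The law of the graph is controlled by power sums

**Lemma S4.1.** *Let $x(t)$ be a Lipschitz path in $[-b,b]^\ell$ with $\sum_jx_j=0$ and $\sum_j|\dot x_j|\le r^2$. Put $M_k(t)=\sum_jx_j(t)^k$. For almost every $t$,*
$$\Big\|\frac d{dt}\mathsf G(x(t))\Big\|_1\le C\sum_{k\ge1}\sigma^k|\dot M_k(t)|+\text{a negligible term}.$$

**Proof.** The mass function $Q_p$ of independent Bernoulli($p_e$) edges is affine in each $p_e$. Let $Z$ be the symmetric matrix with zero diagonal whose entries are the commuting operators $(\sqrt d/n)\,\partial/\partial p_e$. For any polynomial $F$,
$$F(Z)Q_p=F^\flat(\eta)\,Q_p,\qquad\eta_e=\frac{\sqrt d}n\,\frac{A_e-p_e}{p_e(1-p_e)}.\tag{S8}$$
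Under $Q_p$ the $\eta_e$ are independent and centered, with variance at most $\sigma^2/n$. For $k\le k_0+1$ and vectors $u,v$, Lemma S1.1 therefore gives
$$\|\operatorname{tr}\{(Z\Pi)^k\}Q_p\|_1\le C\sqrt k\,\sigma^k,\qquad\|v^\top(Z\Pi)^ku\;Q_p\|_1\le C\sqrt k\,\sigma^k|u||v|.\tag{S9}$$

Evaluate these expressions at the random edge probabilities that define $\mathsf G(x)$, and set
$$T_k=\mathbb E[\operatorname{tr}\{(Z\Pi)^k\}Q_p],\qquad U_{j,k}=\mathbb E[u_j^\top(Z\Pi)^ku_j\,Q_p].$$
When $Y$ is regular, the chain rule shows that $\partial/\partial x_j$ acts on functions of $p$ as $\frac12u_j^\top Zu_j$, and that $\nabla_{u_j}$ acts as $x_jZu_j$. Gaussian integration by parts in the left factor $u_j$ then gives
$$\partial_j\mathsf G=\tfrac12U_{j,1}+E_{j,0},\qquad U_{j,k}=T_k+x_jU_{j,k+1}+E_{j,k}.$$

The errors $E_{j,k}$ come from irregular $Y$, where each $Z_e$ in the chain rule carries a factor of modulus at most one. Multiplying $F$ by one variable does not increase $\mathbb E|F^\flat(\eta)|^2$. Summing over pairs and using Lemma S1.1 as in (S9),
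$$\|E_{j,k}\|_1\le Cn^2\sqrt{k+1}\,\sigma^k\,\mathbb E\big[|u_j|^2\,\mathbb 1\{Y\text{ irregular}\}\big].$$
By (S7), this is $\sigma^k$ times a negligible quantity.

Iterate the recursion $k_0$ times. Since $\sigma b<1$, the accumulated errors and the remainder $x_j^{k_0}U_{j,k_0+1}$ are negligible. Thus
$$\partial_j\mathsf G=\frac12\sum_{k=1}^{k_0}x_j^{k-1}T_k+\text{a negligible term}.$$
The signed measures $T_k$ do not depend on $j$. Multiply by $\dot x_j$, sum over $j$, and use (S9). ∎

### S4.2 Two distant spectra with almost equal power sums

Let $\omega=(4/\pi)(1+\beta)\log r$ and $t_1=\pi/\omega$. Define $u_0$ by $b\tanh(u_0-2\beta)=\theta$, and put
$$g_*=t_1\,b\operatorname{sech}^2(u_0+2\beta).$$

**Lemma S4.2.** *There is a path $x(t)$, $0\le t\le t_1$, as in Lemma S4.1, with $\|\mathsf G(x(0))-\mathsf G(x(t_1))\|_1\to0$. Append to each endpoint the value $(1-\beta)\sqrt d$ and $n-\ell-1$ zeros, and apply $s_\theta$. In any pairing of the two resulting lists, at least $(1-\beta-o(1))r$ pairs differ by at least $g_*$.*

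**Proof.** *Step 1: weighted lattices.* Let $W(u)=e^{-D(u-u_0)^2}$, where the constant $D$ is so large that more than a fraction $1-\beta$ of $\int W$ comes from $|u-u_0|\le\beta$. Let $\mu_t$ be the probability measure with an atom at $b\tanh u$, of weight proportional to $W(u)$, for each $u\in t+2t_1\mathbb Z$.

We argue as for the trapezoidal rule in a strip (Stenger, 1993). Put $\varphi_k(u)=W(u)(b\tanh u)^k$. Since $|\tanh u|\le1$ for $|\operatorname{Im}u|\le\pi/4$, shifting the contour gives $|\hat\varphi_k(s)|\le Cb^ke^{-\pi|s|/4}$. By Poisson summation,
$$2t_1\sum_{u\in t+2t_1\mathbb Z}\varphi_k(u)=\sum_{l\in\mathbb Z}\hat\varphi_k(l\omega)e^{il\omega t}.$$
Divide by the case $k=0$ and differentiate:
$$\Big|\frac d{dt}\int x^k\,d\mu_t\Big|\le C\omega\,b^kr^{-1-\beta}.\tag{S10}$$
Differentiating the lattice sum for a 1-Lipschitz integrand also shows that $t\mapsto\mu_t$ is $C$-Lipschitz in the Wasserstein distance $W_1$.

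*Step 2: equal weights.* Put $L=\lceil\log^2r\rceil$, $m'=\lfloor\sqrt r\rfloor$ and $m=\lfloor(r-1)/2\rfloor-Lm'$. For $j\le m$, let $x_j(t)$ be the average of the quantile function of $\mu_t$ over $((j-1)/m,j/m)$. Then $\sum_{j\le m}|\dot x_j|\le Cm$.

Let $\mathsf T_k$ be the Chebyshev polynomial, which is $k^2$-Lipschitz on $[-1,1]$. The oscillations of the quantile function over the $m$ cells sum to at most $2b$. Hence
$$e_k(t):=\sum_{j\le m}\mathsf T_k(x_j(t)/b)-m\int\mathsf T_k(x/b)\,d\mu_t$$
satisfies $|e_k|\le2k^2$ and $|\dot e_k|\le Cmk^2$.

*Step 3: exact correction.* Consider $\Psi(\vartheta)=(k^{-1}\sum_{i\le L}\cos k\vartheta_i)_{k\le L}$ near $\vartheta^0_i=i\pi/(L+1)$. Its Jacobian at $\vartheta^0$ is $\sqrt{(L+1)/2}$ times an orthogonal matrix, and the Jacobian is $L^{3/2}$-Lipschitz. So $\Psi$ has a 2-Lipschitz inverse on the ball of radius $L^{-3/2}/4$ around $\Psi(\vartheta^0)$. We can therefore solve
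$$\Psi(\vartheta(t))=\Psi(\vartheta^0)-\Big(\frac{e_k(t)}{km'}\Big)_{k\le L},$$
because the subtracted vector has norm at most $2L^{3/2}/m'$.

Add $m'$ copies of each point $b\cos\vartheta_i(t)$, and then add the negatives of all the points. This defines $x(t)$. It has $\ell=2(m+Lm')\le r-1$ coordinates, sum zero, and total speed at most $CrL^2\le r^2$.

For $k\le L$ the correction cancels $e_k$. So $\dot M_k=0$ for odd $k$, and $\dot M_k=2m\,\frac d{dt}\int x^kd\mu_t$ for even $k\le L$. For $k>L$ we have $|\dot M_k|\le kb^{k-1}r^2$. Lemma S4.1 and (S10) give
$$\|\mathsf G(x(0))-\mathsf G(x(t_1))\|_1\le Cr^{-\beta}+Cr^2\sum_{k>L}k(\sigma b)^k+o(1)\to0.$$

*Step 4: separation.* Describe points by their coordinate $u=\operatorname{artanh}(x/b)$. The lattices $2t_1\mathbb Z$ and $t_1+2t_1\mathbb Z$ are both symmetric about zero, and they are at distance $t_1$.

A quantile average equals an atom unless its cell contains a jump. Only $O(\omega)$ jumps meet the range $|u|\le u_0+2\beta$, and there are $o(r)$ correction points. Hence at least $(1-\beta-o(1))r$ coordinates of $x(0)$ lie on the first lattice with $\big||u|-u_0\big|\le\beta$. Likewise, all but $o(r)$ of the coordinates of $x(t_1)$ with $|u|\le u_0+2\beta$ lie on the second lattice.

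So all but $o(r)$ of the former points differ from their partners by at least $g_*$. They exceed $\theta$ in modulus by a fixed amount, so this remains true after applying $s_\theta$. ∎

### S4.3 Making the spectra exact

**Lemma S4.3.** *Let $x\in[-b,b]^\ell$ have sum zero. There is a deterministic $y$ with $\|y-x\|_\infty\le n^{-\epsilon/3}$, $|\sum_jy_j|\le1$ and $\|\mathsf H(y)-\mathsf G(x)\|_1=o(1)$.*

**Proof.** *Step 1: Fisher information.* Let $I_j(y)=\sum_A(\partial_j\mathsf H(y)(A))^2/\mathsf H(y)(A)$. This functional is subadditive over the components of a mixture. Conditioning on the whole frame shows that $I_j\le\sigma^2n$ everywhere. We claim that
$$I_j(y)\le C\qquad\text{if }\|y\|_\infty\le b_1\text{ and }|\textstyle\sum_iy_i|\le1.\tag{S11}$$

Let $\mathcal E$ be the event that $\sqrt d\sum_{i\ne j}y_io_io_i^\top$ and $\sqrt d\,o_jo_j^\top$ both have entries of modulus at most $\beta\rho/4$. It does not depend on $y_j$. By (S7), its complement contributes negligibly to $I_j$.

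Condition on $(o_i)_{i\ne j}$, and let $p$ be the edge probabilities at $y_j=0$. The vector $o=o_j$ is uniform on the unit sphere of a space of dimension $n-\ell$. At $y_j=z\in[-1,1]$, the contribution of $\mathcal E$ to the mixture is $L_zQ_p$, where, with $\eta$ as in (S8),
$$L_z=\mathbb E_o\Big[\mathbb 1_{\mathcal E}\prod_{i<i'}\{1+zn\,o(i)o(i')\,\eta_{ii'}\}\Big].$$
This is a polynomial in $z$, and it is nonnegative on $[-1,1]$.

Expand $L_z$ in the orthogonal monomials of $\eta$, bound each variance by $\sigma^2/n$, and sum again. For complex $|z|\le b_2$, with $o'$ an independent copy of $o$ and $\mathcal E'$ the corresponding event,
$$\mathbb E_{Q_p}|L_z|^2\le\mathbb E\Big[\mathbb 1_{\mathcal E}\mathbb 1_{\mathcal E'}\prod_{i<i'}\{1+\sigma^2b_2^2n\,o(i)o(i')o'(i)o'(i')\}\Big]\le\mathbb E\,e^{\sigma^2b_2^2n\langle o,o'\rangle^2/2}\le C.$$
The middle step uses that the factors are positive on $\mathcal E\cap\mathcal E'$. The last step uses $\sigma b_2<1$, and that the even moments of $\langle o,o'\rangle$ are at most those of $N(0,1/(n-\ell))$.

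If a function $L$ is nonnegative on $[z-c,z+c]$, Taylor's formula gives the local Glaeser inequality
$$L'(z)^2\le2L(z)\{\sup|L''|+2L(z)/c^2\}.$$
Take $c=(b_2-b_1)/2$ and apply Cauchy's estimates. For real $|z|\le b_1$ we get $L_z'^2/L_z\le C\oint_{|w|=b_2}|L_w|\,|dw|$. The right side has bounded expectation under $Q_p$, which proves (S11).

*Step 2: concentration.* Arrange $x$ in decreasing order and put $U=(u_1,\dots,u_\ell)$. Let $y(U)$ list, in decreasing order, the eigenvalues of $n^{-1}U\operatorname{diag}(x)U^\top$ on the column space of $U$. Rotation invariance gives $\mathsf G(x)=\mathbb E\,\mathsf H(y(U))$.

By Ostrowski's theorem on congruent matrices, $\|y(U)-x\|_\infty\le\|U^\top U/n-I\|$. Also $\sum_jy_j(U)=n^{-1}\sum_jx_j|u_j|^2$. Gaussian concentration and $r\le n^{1-\epsilon}$ show that, outside a negligible event, $\|y(U)-x\|_\infty\le n^{-\epsilon/3}$ and $|\sum_jy_j(U)|\le1$.

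By the Hoffman–Wielandt inequality, the differential of $U\mapsto y(U)$ has norm at most $2\|U\|/n$. Apply the Gaussian Poincaré inequality separately for each graph $A$:
$$\sum_A\operatorname{Var}\sqrt{\mathsf H(y(U))(A)}\le\mathbb E\Big[\frac{\|U\|^2}{n^2}\sum_jI_j(y(U))\Big]\le\frac{Cr}n+o(1)\to0.$$
Two independent copies of $\mathsf H(y(U))$ are thus close in expected Hellinger distance. It follows that $\mathbb E\|\mathsf H(y(U))-\mathsf G(x)\|_1\to0$, and some realization of $y(U)$ has all three properties. ∎

**Completion of the proof.** Apply Lemma S4.3 to the two endpoints in Lemma S4.2, obtaining $y^0$ and $y^1$. Let prior $k$ be the law of $P(\sum_jy^k_jo_jo_j^\top)$ conditioned on regularity. It is supported on $\mathcal P$. Its spectrum consists exactly of $(1-\beta)d$, the values $\sqrt d\,y^k_j$, and zeros.

By (S7), the conditioning changes the law of $A$ negligibly, so (b) follows from the two lemmas. Since $n^{-\epsilon/3}=o(g_*)$, the two values of $\tau_\theta$ are at $\ell_q$ distance at least
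$$(1-o(1))\{(1-\beta)r\}^{1/q}\sqrt d\,g_*.$$
As $\beta\downarrow0$, $g_*\log r\to\pi^2(1-\theta^2)/4$. A sufficiently small $\beta$ gives (a).

For the statement on tests, fix $P_1$ in the support of prior $0$. Drawing $P_2$ from prior $0$ gives a pair in $H_0$, and drawing it from prior $1$ gives a pair in $H_1$. By (b), the two laws of $(A_1,A_2)$ are at total variation distance $o(1)$. ∎

## S5 Proof of Theorem 3.3

The lower bound is Le Cam's two-point bound for the priors of Theorem 3.2. The risk is at least half their $\ell_1$ separation, multiplied by one minus the total variation distance.

For the upper bound, let $x_j=\lambda_j(X)$. Define $\mathcal N(t)=\#\{j:x_j>t\}$ for $t>0$, and $\mathcal N(t)=-\#\{j:x_j<t\}$ for $t<0$. Partition $\{\theta<|t|\le\sqrt d\}$ into intervals $I$ of length at most $1/n$, and put $g_I(x)=\int_0^x\mathbb 1_I$. Then $\operatorname{tr}g_I(X)=\int_I\mathcal N$. With the map of Lemma S2.2 for $m=1$, set
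$$\hat{\mathcal N}=|I|^{-1}\operatorname{Re}S_{f_{g_I}}(A)\quad\text{on }I.$$

Every signed sum $\sum_I\pm g_I$ belongs to $\mathcal G_1$, and $g\mapsto f_g$ is linear. Choose the signs to agree with those of $\int_I(\hat{\mathcal N}-\mathcal N)$. Replacing $\mathcal N$ by its averages over the intervals costs at most $r/n$ in $L^1$. Lemmas S1.2 and S2.2 therefore give
$$\mathbb E\int_{\theta<|t|\le\sqrt d}|\hat{\mathcal N}-\mathcal N|\le\frac\pi2\,r\kappa+o(r/\log r).\tag{S12}$$

It remains to turn $\hat{\mathcal N}$ into eigenvalues without loss, by a rearrangement in the spirit of Chernozhukov et al. (2009). Let $c_j(v)=\min\{1,(v-j+1)_+\}$, and note that $\sum_{j\ge1}|c_j(v)-c_j(v')|\le|v-v'|$. We have
$$s_\theta(x_j)=\int_\theta^{\sqrt d}\big\{c_j(\mathcal N(t))-c_{n+1-j}(-\mathcal N(-t))\big\}\,dt.$$
Define $\hat\tau_j/\sqrt d$ by the same formula with $\hat{\mathcal N}$ in place of $\mathcal N$. Then $\|\hat\tau-\tau_\theta(P)\|_1/\sqrt d$ is at most the integral in (S12). Substituting the value of $\kappa$, and letting $\gamma\downarrow0$ when $\theta>0$, gives both upper bounds. ∎
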